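# Square-Root Stability Thresholds for Naive Q(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Q(λ) is Q-learning with eligibility traces that are not cut after exploratory actions. It is known to converge for $\lambda<(1-\gamma)/(2\gamma)$. Experiments show a trade-off between $\lambda$ and the exploration rate $\varepsilon$, but this trade-off has had no proof in control. We determine it up to a constant factor. With synchronous updates and $\varepsilon$-greedy behavior, put
$$\chi=\frac{\gamma\lambda\varepsilon}{\sqrt{(1-\gamma)(1-\gamma\lambda(1-\varepsilon))}}.$$
The algorithm converges almost surely on every finite MDP if $\chi<1/2$, and fails on some MDP if $\chi\ge2$. For unrestricted behavior, the admissible range of $\lambda$ thus has order $\sqrt{1-\gamma}$ rather than $1-\gamma$. For policy evaluation we find the exact threshold. Along a single trajectory with a fixed behavior policy, the square-root range persists with count-based step-sizes. With a common step-size, a one-state example shows that the old bound is tight within a factor of two.

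## 1 Introduction

Eligibility traces are a standard way to speed up credit assignment in reinforcement learning. In Watkins's Q(λ) [1], the trace is erased whenever a non-greedy action is taken. Sutton and Barto [2] describe a simpler variant, naive Q(λ), which keeps the trace. Harutyunyan, Bellemare, Stepleton and Munos [3] analyzed this variant under the name $Q^*(\lambda)$ and proved convergence for
$$\lambda<\frac{1-\gamma}{2\gamma}.\tag{1}$$
At $\gamma=0.99$, this allows $\lambda$ only up to about $0.005$. For the evaluation algorithm $Q^\pi(\lambda)$, they proved convergence when $\gamma\lambda\max_s\|\pi(\cdot|s)-\mu(\cdot|s)\|_1<1-\gamma$, where $\mu$ is the behavior policy. They observed a similar trade-off in control with $\varepsilon$-greedy behavior, but left it unproved.

Later work has mostly changed the algorithm, by cutting or damping traces [4, 5] or by truncating returns [6]. Kozuno et al. [7] analyze Peng's Q(λ), which uses a different return. Condition (1) reappears in the distributional extension [8], and to our knowledge it remains the best general guarantee for the unmodified control algorithm. For purely greedy behavior and synchronous updates, convergence of optimistic policy iteration with TD(λ) is due to Tsitsiklis [9].

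Condition (1) asks that one full expected update reduce the sup-norm error. We show that small steps need much less. The proof has two parts.

First, the mean dynamics form a switching system whose mode is the greedy policy. Increments of the Bellman maximum can be represented exactly by policy matrices, a technique used in [10, 11]. We use a differential form of this representation to show that the greedy part of the trace is a total derivative. A change of variables removes that part and leaves a contraction flow with a perturbation proportional to its own velocity.

Second, we show that such a flow tolerates a relative perturbation of the order of the square root of its contraction gap. For this we compare a trajectory with itself at two times. That method comes from the study of Krasnosel'skiĭ–Mann iterations [12, 13], including their inexact and continuous-time versions [14].

We begin with synchronous observations, for which we prove almost-sure convergence, matching counterexamples and a finite-time bound. We then treat the online algorithm on one Markovian trajectory, where the order of the threshold depends on the step-size rule.

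The scope of the results is as follows. The evaluation thresholds are exact, apart from the boundary case. The control thresholds are determined up to constant factors, and we do not identify the best constants. The $\varepsilon$-greedy trade-off is proved for synchronous observations, while the online results assume a fixed behavior policy.

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the sup norm and its induced matrix norm. Inequalities between vectors are coordinatewise. A dot denotes a time derivative, and "a.e." refers to Lebesgue measure.

### 2.2 Discounted Markov decision processes and Bellman operator

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P(s'|s,a)$, rewards with $|r(s,a,s')|\le R_{\max}$, and a discount factor $\gamma\in(0,1)$. Put $n=|\mathcal S||\mathcal A|$, and let $R\in\mathbb R^n$ be the expected reward. For $Q\in\mathbb R^n$ and a policy $\mu$, define
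$$V_Q(s)=\max_aQ(s,a),\qquad(\Pi^\mu Q)(s)=\sum_a\mu(a|s)Q(s,a),\qquad P^\mu=P\Pi^\mu .$$
The matrix $P^\mu$ is stochastic. Let $\Theta$ be the set of deterministic policies. A policy $\pi\in\Theta$ is *greedy* for $Q$ if $\Pi^\pi Q=V_Q$.

The Bellman operator $TQ=R+\gamma PV_Q$ is a $\gamma$-contraction with fixed point $Q^*$. For $\rho\in[0,1]$, the operator $T_\rho Q=\rho R+\gamma PV_Q$ is a $\gamma$-contraction with fixed point $\rho Q^*$. The value of a policy $\pi$ is $Q^\pi=(I-\gamma P^\pi)^{-1}R$.

### 2.3 Q(λ) setting

Fix $\lambda\in[0,1]$ and put $\beta=\gamma\lambda$. At iteration $k$ of the synchronous algorithm, a behavior policy $\mu_k$ is chosen as a function of the past. From each pair $(s_0,a_0)$, a fresh trajectory is generated under $\mu_k$. The $Q^*(\lambda)$ update is $Q_{k+1}=Q_k+\alpha_k\widehat h_k$, where
$$\widehat h_k(s_0,a_0)=\sum_{j\ge0}\beta^j\big[r(s_j,a_j,s_{j+1})+\gamma V_{Q_k}(s_{j+1})-Q_k(s_j,a_j)\big].$$
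Thus $\widehat h_k=v_k+w_k$, where $w_k$ is a martingale difference and
$$v_k=(I-\beta P^{\mu_k})^{-1}(TQ_k-Q_k).\tag{2}$$
The evaluation algorithm $Q^\pi(\lambda)$ replaces $V_{Q_k}$ by $\Pi^\pi Q_k$ for a fixed, possibly stochastic, policy $\pi$.

**Assumption 1.**

1. The step-sizes are deterministic, positive and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
2. For some $\varepsilon\in(0,1]$ and some fixed policy $\nu$, the behavior is $\mu_k=(1-\varepsilon)\pi_k+\varepsilon\nu$. In control, $\pi_k\in\Theta$ is greedy for $Q_k$, with ties broken in a fixed order. In evaluation, $\pi_k=\pi$.

Uniform $\nu$ gives the usual $\varepsilon$-greedy behavior, and $\varepsilon=1$ gives an arbitrary fixed behavior. We write
$$\kappa=\lambda(1-\varepsilon),\qquad q=\gamma\lambda\varepsilon,\qquad\chi=\frac{q}{\sqrt{(1-\gamma)(1-\gamma\kappa)}},$$
so that $\beta P^{\mu_k}=\gamma\kappa P^{\pi_k}+qP^\nu$.

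**Definition 1.** Let $Q^\circ$ be $Q^*$ in control and $Q^\pi$ in evaluation. An algorithm *converges* on an instance if $Q_k\to Q^\circ$ almost surely from every $Q_0$. It *fails* if, for every admissible schedule whose step-sizes are at most $(1-\gamma)/2$, we have $\mathbb P(Q_k\to Q^\circ)=0$ for a.e. $Q_0$.

### 2.4 Limit paths

We use the rescaling method of Borkar and Meyn [15]. Put $c_k=\max\{1,\|Q_k\|\}$. With $L=(R_{\max}+2)/(1-\beta)$, the iterates satisfy
$$\|Q_{k+1}-Q_k\|\le L\alpha_kc_k.\tag{3}$$
Let $t_k=\sum_{j<k}\alpha_j$, and let $\bar Q$ be the piecewise linear path with $\bar Q(t_k)=Q_k$. For a window length $\tau>0$, define
$$x_k(t)=\bar Q(t_k+t)/c_k,\qquad0\le t\le\tau.$$
A *limit path* is a pair $(x,\rho)$ such that, along a subsequence, $x_k\to x$ uniformly and $1/c_k\to\rho$.

**Lemma 1.** Consider a sequence satisfying (3) for some finite $L$, with step-sizes as in Assumption 1. Its limit paths are Lipschitz. Suppose there are $C,c>0$ such that every limit path, for every window length, satisfies
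$$\|x(t)-\rho Q^\circ\|\le Ce^{-ct}\|x(0)-\rho Q^\circ\|.$$
Then $Q_k\to Q^\circ$.

See Appendix A for the proof.

## 3 Switching representation of Q(λ)

For a policy $\pi$, put
$$P_\pi=(1-\varepsilon)P^\pi+\varepsilon P^\nu,\qquad G_\pi=(I-\beta P_\pi)^{-1},\qquad A_\pi=-G_\pi(I-\gamma P^\pi).$$
While $\pi_k=\pi$, the drift (2) is affine in $Q_k$ with matrix $A_\pi$. The following identity relates the active mode to the derivative of the Bellman maximum. It is the differential counterpart of the policy linearization in [10, 11].

**Lemma 2.** Let $x$ be a Lipschitz path in $\mathbb R^n$. For a.e. $t$, and every $\pi$ greedy for $x(t)$,
$$\frac{d}{dt}V_{x(t)}=\Pi^\pi\dot x(t).$$

*Proof.* Both $x$ and $V_x$ are differentiable at a.e. interior time $t$. The function $V_x-\Pi^\pi x$ is nonnegative and vanishes at $t$, so its derivative there is zero. ∎

For $\varepsilon<1$, the drift can jump when the greedy policy changes. A limit path might therefore be expected to slide along a boundary, with a velocity that is a mixture of different drifts. The next theorem excludes this.

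**Theorem 1.** Under Assumption 1, almost surely every limit path of $Q^*(\lambda)$ satisfies
$$\dot x=G_\pi(T_\rho x-x)$$
for a.e. $t$ and every $\pi$ greedy for $x(t)$. Consequently,
$$\frac d{dt}\big(x-\kappa T_\rho x\big)=T_\rho x-x+qP^\nu\dot x\qquad\text{a.e.}\tag{4}$$
Almost surely every limit path of $Q^\pi(\lambda)$ satisfies $\dot x=A_\pi(x-\rho Q^\pi)$.

Appendix B contains the proof. The last term in (4) is bounded by $q\|\dot x\|$. Estimating this velocity by the distance to the fixed point would lose the square root. The next lemma estimates it from the past of the trajectory instead.

**Lemma 3.** Let $F:\mathbb R^n\to\mathbb R^n$ be a contraction with modulus $g\in[0,1)$ and fixed point $y^*$. Let $y$ be Lipschitz on $[0,\tau]$, with
$$\dot y=F(y)-y+p,\qquad\|p\|\le b\|\dot y\|+\eta\qquad\text{a.e.},$$
for constants $b,\eta\ge0$. If $\sigma:=1-g-2b\sqrt{1-g}>0$, then
$$\|y(t)-y^*\|\le\frac4\sigma e^{-\sigma t/3}\|y(0)-y^*\|+\frac{3\eta}\sigma .$$

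This is proved in Appendix C. It gives exponential stability of (4).

**Proposition 1.** Suppose $\chi<1/2$, and put $\sigma=(1-2\chi)(1-\gamma)/(1-\gamma\kappa)$. Every Lipschitz solution of (4) satisfies
$$\|x(t)-\rho Q^*\|\le\frac{8\,e^{-\sigma t/3}}{(1-2\chi)(1-\gamma)}\|x(0)-\rho Q^*\|.$$

*Proof.* Since $\kappa T_\rho$ is a contraction, $J=I-\kappa T_\rho$ is a bijection, and
$$(1-\gamma\kappa)\|x-x'\|\le\|Jx-Jx'\|\le2\|x-x'\|.\tag{5}$$
Put $y=Jx$ and $F=(1-\kappa)T_\rho\circ J^{-1}$. Equation (4) becomes $\dot y=F(y)-y+qP^\nu\dot x$. By (5), Lemma 3 applies with
$$g=\frac{\gamma(1-\kappa)}{1-\gamma\kappa},\qquad b=\frac q{1-\gamma\kappa},\qquad\eta=0,\qquad y^*=J(\rho Q^*).$$
Here $1-g=(1-\gamma)/(1-\gamma\kappa)$ and $b=\chi\sqrt{1-g}$, so $\sigma$ has the stated value. Applying (5) to the conclusion of the lemma gives the bound. ∎

## 4 Stability thresholds under synchronous observation

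We can now state the trade-off between traces and exploration in control.

**Theorem 2.** Under Assumption 1, $Q^*(\lambda)$ converges on every MDP, for every $\nu$, provided that
$$\gamma\lambda\varepsilon<\tfrac12\sqrt{(1-\gamma)\big(1-\gamma\lambda(1-\varepsilon)\big)}.\tag{6}$$

*Proof.* Condition (6) is $\chi<1/2$. Combine Theorem 1, Proposition 1 and Lemma 1. ∎

For $\varepsilon=1$, condition (6) reads $\lambda<\sqrt{1-\gamma}/(2\gamma)$. This enlarges (1) by the factor $(1-\gamma)^{-1/2}$. For fixed $\lambda<1$, it permits exploration rates of order $\sqrt{1-\gamma}$. The next theorem shows that both orders are optimal.

**Theorem 3.** Let Assumption 1 hold, and put
$$q_*=\sqrt{(1-\gamma^2)(1-\kappa^2)}.$$

1. If $q<q_*$, then $Q^\pi(\lambda)$ converges for every MDP, every $\pi$ and every $\nu$.
2. If $q>q_*$, there is a deterministic MDP with rewards in $\{0,1\}$ and a unique optimal policy $\pi$ on which both $Q^*(\lambda)$ and $Q^\pi(\lambda)$ fail, with $\nu$ uniform.

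Appendix F contains the proof. Since $q_*<2\sqrt{(1-\gamma)(1-\gamma\kappa)}$, part 2 applies whenever $\chi\ge2$. Hence the constant $1/2$ in (6) cannot be increased by more than a factor of four. In evaluation, the condition of [3] gives $q<(1-\gamma)/2$ uniformly over this class of behaviors, whereas the exact threshold is $q_*$.

The square-root range for $\lambda$ needs no assumption on the behavior policies. It also admits a finite-time bound, whose constants we have not optimized.

**Theorem 4.** Run synchronous $Q^*(\lambda)$ from a deterministic $Q_0$, with a constant step-size $\alpha>0$ and arbitrary policies $\mu_k$ chosen from the past. Fix $K\ge1$ and $\delta\in(0,1)$, and put $\ell=\log(2nK/\delta)$. Suppose
$$\sigma:=1-\gamma-2(\gamma\lambda+2\alpha)\sqrt{1-\gamma}\ \ge\ 160\sqrt{\alpha\ell}.$$
Let $B=\max\{R_{\max}/(1-\gamma),\,8\|Q_0-Q^*\|/\sigma\}$. With probability at least $1-\delta$, for all $k\le K$,
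$$\|Q_k-Q^*\|\le\frac4\sigma e^{-\sigma\alpha k/3}\|Q_0-Q^*\|+\frac{80B}\sigma\sqrt{\alpha\ell}.$$

See Appendix D. For every $\lambda<\sqrt{1-\gamma}/(2\gamma)$, the hypothesis holds when $\alpha$ is small enough.

## 5 Stability thresholds under Markovian observation

Let one trajectory be generated by a fixed behavior policy $\mu$, and put $X_k=(s_k,a_k)$. The online algorithm keeps accumulating traces, starting from $e_{-1}=0$. For each pair $i$, it performs
$$e_k(i)=\beta e_{k-1}(i)+\mathbf 1\{X_k=i\},$$
$$Q_{k+1}(i)=Q_k(i)+\alpha_k(i)\,e_k(i)\big[r(s_k,a_k,s_{k+1})+\gamma V_{Q_k}(s_{k+1})-Q_k(X_k)\big].$$
The evaluation version again replaces $V_{Q_k}$ by $\Pi^\pi Q_k$.

**Assumption 2.** The chain $X_k$ is irreducible on $\mathcal S\times\mathcal A$, with stationary distribution $d$. The step-sizes follow one of two rules.

- *Count-based:* $\alpha_k(i)=\theta_1/(\theta_2+N_k(i))$, where $\theta_1,\theta_2>0$ and $N_k(i)$ counts the visits to $i$ up to time $k$.
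- *Common:* $\alpha_k(i)=\alpha_k$, with $\alpha_k$ as in Assumption 1.

It is well known that local counts equalize the speeds of the coordinates in asynchronous stochastic approximation [16]. For naive Q(λ), this changes the order of the stability threshold.

**Theorem 5.** Let Assumption 2 hold.

1. With count-based step-sizes, $Q^*(\lambda)$ converges if $\gamma\lambda<\frac12\sqrt{1-\gamma}$, and $Q^\pi(\lambda)$ converges if $\gamma\lambda<\sqrt{1-\gamma^2}$. If $\gamma\lambda>\sqrt{1-\gamma^2}$, both fail on some deterministic MDP with uniform behavior.
2. With a common step-size, $Q^*(\lambda)$ converges if $\gamma\lambda<\frac12(1-\gamma)$, and $Q^\pi(\lambda)$ converges if $\gamma\lambda<1-\gamma$. If $\gamma\lambda>1-\gamma$, both fail on some instance with one state.

Appendix G contains the proof. The sufficient condition for control in part 2 is (1), and it rests on the estimate of [3]. The counterexample shows that, without some normalization of the step-sizes, (1) cannot be improved by more than a factor of two.

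## 6 Numerical illustration

The table evaluates the synchronous control thresholds at $\gamma=0.99$. Sufficient values of $\lambda$ are rounded down, and failure values are rounded up.

| $\varepsilon$ | Guaranteed by (1) | Guaranteed by Theorem 2 | Failure by Theorem 3 |
|---|---|---|---|
| 1 | $\lambda\le0.005$ | $\lambda\le0.050$ | $\lambda\ge0.143$ |
| 0.1 | $\lambda\le0.005$ | $\lambda\le0.404$ | $\lambda\ge0.877$ |
| 0.05 | $\lambda\le0.005$ | $\lambda\le0.638$ | $\lambda\ge0.988$ |
| 0.01 | $\lambda\le0.005$ | $\lambda\le0.981$ | none |

For a concrete unstable instance, take the states $\mathbb Z_{44}$. Action 1 moves by $+1$ and pays 1. Action 2 moves by $-11$ and pays 0. Let $\varepsilon=1$, and let $\nu$ always choose action 2. With $\varphi=2\pi/44$, the calculation in Appendix F shows that the optimal mode has the eigenvalue
$$z=-\frac{1-\gamma e^{\mathrm i\varphi}}{1+\mathrm i\beta},\qquad\operatorname{Re}z=\frac{\beta\gamma\sin\varphi-1+\gamma\cos\varphi}{1+\beta^2}.$$
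At $\gamma=0.99$ and $\lambda=0.15$, this real part is about $8\times10^{-4}>0$.

## 7 Conclusion

With synchronous updates, the worst-case stability of naive Q(λ) is governed by the single ratio $\chi$. The algorithm converges for $\chi<1/2$ and can fail for $\chi\ge2$. This establishes the trade-off between traces and exploration in control, and shows that its scale is the square root of the discount gap. Online learning with a fixed behavior policy retains that scale with count-based step-sizes and loses it with a common step-size. The best constants in control remain open, as does the online case with a behavior policy that changes at every transition.

# Appendix

## A Proof of Lemma 1

By (3),
$$|c_{j+1}-c_j|\le L\alpha_jc_j,\qquad c_j\le e^{L(t_j-t_k)}c_k\quad(j\ge k).\tag{7}$$
On a window of fixed length, the paths $x_k$ are therefore uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging to a Lipschitz limit path.

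Choose $\tau>0$ with $Ce^{-c\tau}\le1/4$. Put $E_k=\|Q_k-Q^\circ\|$, and let $k^+$ be the first index with $t_{k^+}\ge t_k+\tau$. As $k\to\infty$,
$$E_{k^+}\le\tfrac14E_k+o(1)c_k,\qquad\max_{k\le j\le k^+}E_j\le CE_k+o(1)c_k.$$
Indeed, since $\alpha_k\to0$, a subsequence violating either bound by a fixed multiple of $c_k$ would yield a limit path violating the hypothesis.

Now $c_k\le1+\|Q^\circ\|+E_k$, so $E_{k^+}\le E_k/2+o(1)$. Thus the error tends to zero along $0,0^+,0^{++},\dots$. The second bound extends this to all indices. ∎

## B Proof of Theorem 1

*Step 1: remove the noise.* Since $\|w_j\|\le2Lc_j$, the martingales
$$\sum_j\alpha_jw_j/c_j,\qquad\sum_j\alpha_jP_{\pi_j}w_j/c_j$$
are bounded in $L^2$ and converge almost surely. Fix a sample path on which they converge. By (7), on the window starting at $k$, the weights $c_j/c_k$ have size and total variation bounded uniformly in $k$. Summation by parts then gives
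$$\frac1{c_k}\sum_{j=k}^l\alpha_jw_j\to0,\qquad\frac1{c_k}\sum_{j=k}^l\alpha_jP_{\pi_j}w_j\to0\tag{8}$$
as $k\to\infty$, uniformly over $l$ in the window.

In evaluation, the drift is one fixed affine map. Passing to the limit in the summed recursion gives $\dot x=A_\pi(x-\rho Q^\pi)$. The remaining steps concern control.

*Step 2: pass to a mixture of modes.* Fix a limit path $(x,\rho)$. Put $\Delta=T_\rho x-x$ and $v^\pi=G_\pi\Delta$. Define
$$m_k^\pi(t)=\mathbf 1\{\pi_j=\pi\}\qquad\text{when }t_j\le t_k+t<t_{j+1}.$$
Along a further subsequence, these finitely many functions converge weak-* in $L^\infty[0,\tau]$. Their limits satisfy $m^\pi\ge0$ and $\sum_{\pi\in\Theta}m^\pi=1$.

The set of times at which $\pi$ is not greedy for $x(t)$ is open. On each compact subset of it, uniform convergence gives $m_k^\pi=0$ for large $k$. Hence $m^\pi=0$ a.e. on that set.

The rescaled drift of each mode converges uniformly to $v^\pi$. With (8), this gives
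$$\dot x=\sum_\pi m^\pi v^\pi\qquad\text{a.e.}\tag{9}$$

*Step 3: retain a convexity inequality.* Define
$$U(Q)=(1-\varepsilon)PV_Q+\varepsilon P^\nu Q.$$
This map is Lipschitz and positively homogeneous. It satisfies $U(Q)\ge P_\pi Q$, with equality when $\pi$ is greedy for $Q$. As in the argument of Tsitsiklis [9], it follows that
$$U(Q_{j+1})-U(Q_j)\ge P_{\pi_j}(Q_{j+1}-Q_j).$$
Sum this inequality over any subinterval of the window, divide by $c_k$, and use the second limit in (8). Differentiating the resulting integral inequality gives
$$\frac d{dt}U(x)\ge\sum_\pi m^\pi P_\pi v^\pi\qquad\text{a.e.}\tag{10}$$

*Step 4: show that the active drifts coincide.* By Lemma 2, at a.e. time we have $\frac d{dt}U(x)=P_\pi\dot x$ for every greedy $\pi$. Since $v^{\pi'}=\Delta+\beta P_{\pi'}v^{\pi'}$, equations (9) and (10) imply
$$\dot x=\Delta+\beta\sum_{\pi'}m^{\pi'}P_{\pi'}v^{\pi'}\le\Delta+\beta P_\pi\dot x$$
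for every greedy $\pi$. The matrix $G_\pi$ is nonnegative, so $\dot x\le v^\pi$.

By (9), $\sum_\pi m^\pi(v^\pi-\dot x)=0$. Every term in this sum is nonnegative. Hence $\dot x=v^\pi$ whenever $m^\pi>0$. Choosing one such policy gives
$$\dot x=\Delta+\beta\frac d{dt}U(x).$$
Therefore $\dot x=\Delta+\beta P_\pi\dot x$ for every greedy $\pi$, which is the first assertion. Finally, $\beta U(x)=\kappa(T_\rho x-\rho R)+qP^\nu x$, which gives (4). ∎

## C Proof of Lemma 3

In this appendix, $s$, $t$ and $u$ denote times. Translate so that $y^*=0$. We may assume $\eta>0$, since the case $\eta=0$ follows by taking a limit. Put
$$\theta=\sqrt{1-g},\qquad c=\sigma/3,\qquad\psi(h)=1-e^{-\theta h},\qquad\phi(s)=2\|y(0)\|e^{-cs}+2\eta.$$
The function $\phi$ is positive and nonincreasing on $\mathbb R$, and $\phi(s-h)\le e^{ch}\phi(s)$ for $h\ge0$. Define
$$\Gamma=\sup_{0\le s<t\le\tau}\frac{\|y(t)-y(s)\|}{\phi(s)\psi(t-s)}.$$
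This is finite because $y$ is Lipschitz. We first prove that $\Gamma\le2/\sigma$.

*Step 1: write the path as an average of its past.* Extend $y(s)=y(0)$ and $p(s)=0$ to $s<0$. The inequality
$$\|y(t)-y(s)\|\le\Gamma\phi(s)\psi(t-s)$$
then also holds for $s<0\le t$, by monotonicity of $\phi$ and $\psi$. Letting $t\downarrow s$ gives $\|\dot y\|\le\theta\Gamma\phi$ a.e. Thus
$$\|p(s)\|\le b\theta\Gamma\phi(s)+\eta\qquad\text{for a.e. }s\le\tau.\tag{11}$$
For $s\ge0$, variation of constants gives
$$y(s)=e^{-s}\big[y(0)-F(y(0))\big]+\int_0^\infty e^{-h}\big[F(y(s-h))+p(s-h)\big]\,dh.\tag{12}$$

*Step 2: compare two times.* Put $f(u)=F(y(u))+p(u)$. Subtract (12) from $f(u)$. Use (11), the contraction property, and $\|y(0)-F(y(0))\|\le2\|y(0)\|$. For a.e. $u>s$, this yields
$$\|f(u)-y(s)\|\le2e^{-s}\|y(0)\|+2\eta+\Gamma\phi(s)\Big[b\theta+\int_0^\infty e^{-(1-c)h}\big(g\psi(u-s+h)+b\theta\big)dh\Big].$$
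The first two terms sum to at most $\phi(s)$.

In the integral, $g\psi+b\theta\le g+\theta^2=1$. Replacing $e^{-(1-c)h}$ by $e^{-h}$ therefore changes the integral by at most $c/(1-c)\le\sigma/2$. Since $g/(1+\theta)=1-\theta$,
$$\int_0^\infty e^{-h}g\psi(u-s+h)\,dh=g-(1-\theta)e^{-\theta(u-s)}.$$
Also $g+2b\theta=1-\sigma$ and $(\psi+\psi')(h)=1-(1-\theta)e^{-\theta h}$. Consequently,
$$\|f(u)-y(s)\|\le\phi(s)\Big[\Gamma(\psi+\psi')(u-s)+1-\frac{\Gamma\sigma}2\Big].$$
Insert this bound in the identity
$$y(t)-y(s)=\int_s^te^{-(t-u)}\big[f(u)-y(s)\big]\,du.$$
The result is
$$\|y(t)-y(s)\|\le\phi(s)\Big[\Gamma\psi(t-s)+\Big(1-\frac{\Gamma\sigma}2\Big)\big(1-e^{-(t-s)}\big)\Big].$$
Suppose $\Gamma>2/\sigma$. Since $1-e^{-h}\ge\psi(h)$, taking the supremum gives $\Gamma\le\Gamma+1-\Gamma\sigma/2<\Gamma$, a contradiction. Hence $\Gamma\le2/\sigma$.

*Step 3: return to the error.* By (11),
$$\|p\|\le(2b\theta/\sigma+1)\phi=\theta^2\phi/\sigma.$$
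Variation of constants, the bound $\|F(y)\|\le g\|y\|$, and Grönwall's inequality now give
$$\|y(t)\|\le e^{-\theta^2t}\|y(0)\|+\int_0^te^{-\theta^2(t-u)}\|p(u)\|\,du\le e^{-ct}\|y(0)\|+\frac{\theta^2\phi(t)}{\sigma(\theta^2-c)}.$$
Because $c\le\theta^2/3$, the last term is at most $3\phi(t)/(2\sigma)$. The definition of $\phi$ and the inequality $\sigma\le1$ finish the proof. ∎

## D Proof of Theorem 4

We separate an autoregressive noise term, as in the analysis of Q-learning in [17]. Define
$$W_0=0,\qquad W_{j+1}=(1-\alpha)W_j+\alpha w_j,\qquad Z_j=Q_j-W_j.$$
Let $y$ interpolate linearly between the points $y(j\alpha)=Z_j$. On the $j$th interval, $\dot y=v_j+W_j$. By (2), $v_j=TQ_j-Q_j+\beta P^{\mu_j}v_j$. Hence $\dot y=Ty-y+p$, where
$$p=(TQ_j-Ty)+(y-Z_j)+\beta P^{\mu_j}(\dot y-W_j).$$
Since $\|y-Z_j\|\le\alpha\|\dot y\|$,
$$\|p\|\le(\beta+2\alpha)\|\dot y\|+2\|W_j\|.$$
Put $E_k=\|Q_k-Q^*\|$. Lemma 3, applied on $[0,k\alpha]$, gives the pathwise bound
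$$E_k\le\frac4\sigma e^{-\sigma\alpha k/3}E_0+\frac7\sigma\max_{j\le k}\|W_j\|.\tag{13}$$

The hypothesis implies $\beta<1/2$ and $\alpha<1$. Each temporal difference at iteration $j$ has absolute value at most $2R_{\max}/(1-\gamma)+2E_j$. Thus $\|\widehat h_j\|\le8B$ whenever $E_j\le B$.

Let $\widetilde W$ be defined like $W$, with $w_j\mathbf 1\{E_j\le B\}$ in place of $w_j$. Each coordinate of this noise is conditionally centered and lies in a predictable interval of length $16B$. Also $\sum_j\alpha^2(1-\alpha)^{2j}\le\alpha$. The Azuma–Hoeffding inequality and a union bound give
$$\max_{k\le K}\|\widetilde W_k\|\le B\sqrt{128\alpha\ell}$$
with probability at least $1-\delta$.

On this event, argue by induction, starting from $E_0\le B$. If $E_j\le B$ for all $j<k$, then $W_j=\widetilde W_j$ for all $j\le k$. Since $7\sqrt{128}<80$, inequality (13) gives the claimed bound at $k$. Each of its two terms is at most $B/2$, so $E_k\le B$. ∎

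## E Online limit paths and unstable modes

For the online algorithm, put $D=\operatorname{diag}(d)$ and $G=(I-\beta P^\mu)^{-1}$. Write $\alpha_k(i)=\alpha_k\Lambda_k(i,i)$, with $\Lambda_k$ diagonal.

- For common step-sizes, take $\Lambda_k=I$ and put $\bar D=D$.
- For count-based step-sizes, take $\alpha_k=\theta_1/(k+1)$ and put $\bar D=I$. The ergodic theorem gives $\Lambda_k\to D^{-1}$ almost surely.

In both cases $\Lambda_kD\to\bar D$. Since $\|e_k\|\le1/(1-\beta)$, inequality (3) holds with an almost surely finite $L$.

**Lemma 4.** Under Assumption 2, almost surely every online limit path satisfies $\dot x=\bar DG(T_\rho x-x)$ in control. In evaluation, it satisfies
$$\dot x=A_\pi(x-\rho Q^\pi),\qquad\text{where now }A_\pi=-\bar DG(I-\gamma P^\pi).$$

*Proof.* Fix a lag $l\ge0$, a pair $i$ and a transition $\mathsf y=(s,a,s')$. Put $Y_k=(s_k,a_k,s_{k+1})$. The indicator $\mathbf 1\{X_{k-l}=i,\,Y_k=\mathsf y\}$ is a function $f(Z_k)$ of
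$$Z_k=(X_{k-l},\dots,X_{k+1}).$$
This is an irreducible finite Markov chain on the paths of positive probability. Denote its kernel by $\mathsf P$. The stationary mean of $f$ is
$$\bar f=d(i)\,(P^\mu)^l(i,(s,a))\,P(s'|s,a).$$

The Poisson equation $f-\bar f=h-\mathsf Ph$ has a solution, and
$$f(Z_k)-\bar f=\big[h(Z_{k+1})-\mathsf Ph(Z_k)\big]+\big[h(Z_k)-h(Z_{k+1})\big].$$
After multiplication by $\alpha_k$, the first brackets sum to an $L^2$-bounded martingale. The second brackets have a convergent weighted sum, by summation by parts and monotonicity of $\alpha_k$. Hence $\sum_k\alpha_k(f(Z_k)-\bar f)$ converges almost surely.

Lags larger than $l$ contribute at most $\beta^{l+1}/(1-\beta)$ to a trace. It follows that, on windows of fixed length, the step functions with values $\mathbf 1\{Y_k=\mathsf y\}e_k(i)$ converge weak-* to the constant
$$d(i)\,G(i,(s,a))\,P(s'|s,a).$$
For each of the finitely many transitions $\mathsf y$, the rescaled temporal difference converges uniformly along a limit path. Multiplying, summing over $\mathsf y$, and using $\Lambda_kD\to\bar D$ proves both equations. ∎

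**Lemma 5.** Consider the synchronous model under Assumption 1 or the online model under Assumption 2. Suppose that $Q^*$ has a unique greedy policy $\pi$, and that the corresponding matrix $A_\pi$ has an eigenvalue with positive real part. Then $Q^*(\lambda)$ and $Q^\pi(\lambda)$ fail.

*Proof.* Fix all the randomness in advance. In the synchronous model, draw a separate set of trajectories for each iteration and each possible greedy policy. An update using a policy $\pi'\in\Theta$ is then an affine map of $Q_k$, with linear part $M_k^{\pi'}$. The step-size bound in Definition 1 gives
$$\|M_k^{\pi'}-I\|\le\frac{1-\gamma}2\cdot\frac{1+\gamma}{1-\beta}<1,$$
so all these maps are invertible.

We first show that $u_{k+1}=M_k^\pi u_k$ almost surely has an unbounded solution. The matrices $(M_k^\pi-I)/\alpha_k$ are bounded, and their step functions converge weak-* to $A_\pi$ on windows. In the synchronous model, this follows from martingale convergence, since the matrices are i.i.d. with mean $A_\pi$. In the online model, it follows from the proof of Lemma 4.

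The interpolated matrix products over a window of length one are uniformly bounded and uniformly Lipschitz. Every uniform limit solves $\dot\Phi=A_\pi\Phi$ with $\Phi(0)=I$. Hence the product $\Phi_k$ over the window starting at $k$ tends to $e^{A_\pi}$.

Split $\mathbb R^n$ into the invariant subspaces $E_+$ and $E_-$ of $e^{A_\pi}$, corresponding to eigenvalues of modulus greater than one and at most one. For some $h>0$, there are norms on these subspaces such that
$$|e^{A_\pi}u_+|\ge(1+3h)|u_+|,\qquad|e^{A_\pi}u_-|\le(1+h)|u_-|.$$
Use the norm $|u|=\max\{|u_+|,|u_-|\}$. For large $k$, the induced norm of $\Phi_k-e^{A_\pi}$ is at most $h$. Then $\Phi_k$ preserves the cone $\{|u_-|\le|u_+|\}$ and expands its elements by at least $1+2h$. Applying this on consecutive windows gives an unbounded solution. By invertibility, it extends back to time zero.

Consequently, for each $m$, the set $H_m$ of tables at time $m$ from which the updates with policy $\pi$ converge to $Q^*$ is empty or a proper affine subspace.

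If the control iterates converge to $Q^*$, then $\pi_k=\pi$ from some time $m$ onward, so $Q_m\in H_m$. There are countably many choices of $m$ and of the earlier policies. For each choice, $Q_0\mapsto Q_m$ is an invertible affine map. Thus, for almost every realization, the initial tables that lead to convergence form a null set. In evaluation, that set is $H_0$. Fubini's theorem completes the proof. ∎

## F Proof of Theorem 3

The matrix $A_\pi$ is invertible. For $z\ne0$ and $\xi=1/z$, the equation $A_\pi v=zv$ is equivalent to
$$(\xi+1)v=\gamma(\xi+\kappa)P^\pi v+qP^\nu v.\tag{14}$$
The real parts of $z$ and $\xi$ have the same sign.

*Part 1.* Suppose (14) has a solution $v\ne0$ with $\operatorname{Re}\xi\ge0$. Taking sup norms gives
$$|\xi+1|\le\gamma|\xi+\kappa|+q.$$
On the other hand, $|\xi+1|^2\ge|\xi+\kappa|^2+1-\kappa^2$. The Cauchy–Schwarz inequality therefore gives
$$|\xi+1|\ge\gamma|\xi+\kappa|+\sqrt{1-\gamma^2}\sqrt{1-\kappa^2}.$$
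Hence $q\ge q_*$. If $q<q_*$, all eigenvalues of $A_\pi$ thus have negative real part. Theorem 1 and Lemma 1 give convergence.

*Part 2.* We use $M\ge2$ actions, and $\pi$ will always choose action 1. Let $\nu'$ be uniform on actions $2,\dots,M$. Uniform exploration at rate $\varepsilon$ equals exploration with $\nu'$ at rate $\varepsilon'=\varepsilon(1-1/M)$. For large $M$, the strict inequality $q>q_*$ also holds at $\varepsilon'$. Fix such an $M$. For the rest of the proof, compute $\kappa$, $q$ and $q_*$ at $\varepsilon'$, and use (14) with $\nu'$.

We have $\kappa<\gamma$. Otherwise,
$$q=\gamma(\lambda-\kappa)\le1-\kappa\le\sqrt{(1-\gamma)(1-\kappa)}\le q_*.$$
Put $\xi_0=\mathrm i\sqrt{(\gamma^2-\kappa^2)/(1-\gamma^2)}$. Then
$$|\xi_0+1|^2=\frac{1-\kappa^2}{1-\gamma^2},\qquad|\xi_0+\kappa|=\gamma|\xi_0+1|,$$
so $|\xi_0+1|-\gamma|\xi_0+\kappa|=q_*<q$. For some nearby $\xi$ with positive real part,
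$$\max\{\gamma|\xi+\kappa|,\,q\}\le|\xi+1|<\gamma|\xi+\kappa|+q.$$
The lengths $|\xi+1|$, $\gamma|\xi+\kappa|$ and $q$ therefore form a triangle. Hence there are complex numbers $\zeta_1,\zeta_2$ of modulus one such that
$$\xi+1=\gamma(\xi+\kappa)\zeta_1+q\zeta_2,\qquad\text{that is,}\qquad\xi=\frac{\gamma\kappa\zeta_1+q\zeta_2-1}{1-\gamma\zeta_1}.\tag{15}$$
The last expression is continuous in $(\zeta_1,\zeta_2)$. We may thus take $\zeta_j=\zeta^{n_j}$, where $\zeta$ is a primitive $N$th root of unity, while keeping $\operatorname{Re}\xi>0$.

Let the state space be the subgroup of $\mathbb Z_N$ generated by $n_1$ and $n_2$. Put $n_a=n_2$ for all $a\ge2$. Action $a$ moves $s$ to $s+n_a$ and pays $\mathbf 1\{a=1\}$. Action 1 is uniquely optimal at every state.

The vector $v(s,a)=\zeta^{s+n_a}$ satisfies $P^\pi v=\zeta_1v$ and $P^{\nu'}v=\zeta_2v$. By (15), it solves (14). Thus $A_\pi$ has an eigenvalue with positive real part, and Lemma 5 applies. ∎

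## G Proof of Theorem 5

*Part 1.* Here $\bar D=I$. By Lemma 4, control limit paths satisfy
$$\dot x=T_\rho x-x+\beta P^\mu\dot x.$$
This is (4) with $\varepsilon=1$ and $\nu=\mu$. Proposition 1 and Lemma 1 give convergence for $\beta<\frac12\sqrt{1-\gamma}$.

The matrix $A_\pi$ is also the synchronous matrix for $\varepsilon=1$ and $\nu=\mu$, for which $q_*=\sqrt{1-\gamma^2}$. The remaining assertions follow from the eigenvalue calculations in Appendix F and Lemmas 1, 4 and 5. In the counterexample, the moves generate the state space and the behavior is uniform, so the chain on pairs is irreducible.

*Part 2, control.* Here $\bar D=D$. Put $\tilde x=x-\rho Q^*$. By Lemma 4,
$$\dot{\tilde x}=D(f-\tilde x),\qquad f=G\big(T_\rho x-\rho Q^*-\beta P^\mu\tilde x\big).$$
As in [3, Lemma 2], $\|f\|\le g\|\tilde x\|$ with $g=(\gamma+\beta)/(1-\beta)$. If $\beta<(1-\gamma)/2$, then $g<1$. Differentiating a coordinate of largest absolute value gives
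$$\frac d{dt}\|\tilde x\|\le-(1-g)\min_id(i)\,\|\tilde x\|\qquad\text{a.e.}$$
Lemma 1 gives convergence.

*Part 2, evaluation.* With $u=zD^{-1}v$, the equation $A_\pi v=zv$ is equivalent to
$$u+v=\gamma P^\pi v+\beta P^\mu u.\tag{16}$$
If $\operatorname{Re}z\ge0$, then $|u(i)+v(i)|\ge\max\{|u(i)|,|v(i)|\}$ for every $i$. Hence
$$\max\{\|u\|,\|v\|\}\le(\gamma+\beta)\max\{\|u\|,\|v\|\}.$$
For $\beta<1-\gamma$, this forces $v=0$. All eigenvalues therefore have negative real part, and Lemmas 1 and 4 give convergence.

*Part 2, failure.* Suppose $\beta>1-\gamma$, and choose $d_1\in(0,1)$ with $\gamma+\beta(1-d_1)>1$. Take one state and $M+1$ actions. Action 1 pays 1 and has behavior probability $d_1$. Each other action pays 0 and has behavior probability $d_2=(1-d_1)/M$. The unique optimal policy $\pi$ chooses action 1, and $d=\mu$.

For real $z>0$, put $v(i)=d(i)/(z+d(i))$. Then $u(i)=z/(z+d(i))$, so every coordinate of $u+v$ equals one. Equation (16) reduces to $\Psi(z)=1$, where
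$$\Psi(z)=\frac{\gamma d_1}{z+d_1}+\beta\Big(\frac{d_1z}{z+d_1}+\frac{(1-d_1)z}{z+d_2}\Big).$$
We have $\Psi(0)=\gamma<1$, while
$$\Psi(M^{-1/2})\to\gamma+\beta(1-d_1)>1\qquad\text{as }M\to\infty.$$
For large $M$, the intermediate value theorem gives a positive eigenvalue of $A_\pi$. Lemma 5 applies. ∎
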